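# Optimality of Generically Weighted Try-Once-Discard Scheduling for Tracking Control of Linear Networked and Quantized Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long can the transmission interval be when quantized sensors compete for one network under the Try-Once-Discard (TOD) protocol? We answer this question for controllable and observable linear tracking-error dynamics. The sensors are scalar and hear every packet, delays do not exceed the transmission interval, and bounds on the initial and feedforward errors are known. We give an explicit number $h^\star$ such that no highest-priority-wins protocol keeps the error bounded with a period above $h^\star$. For all but countably many periods below $h^\star$, TOD with interval quantizers and a jointly designed controller achieves exponential tracking, up to a multiple of the feedforward error bound. This holds for almost all constant sensor weights, and for all weights if the plant is decoupled. Sufficiently small nonlinearities are tolerated, and so are time-varying intervals if the spectrum is real. For $l$ identical decoupled plants with instability rate $\lambda$ and $N$-level quantizers, $h^\star=\ln(lN)/(l\lambda)$, whereas Round-Robin cannot exceed $\ln N/(l\lambda)$. The proof uses a Lyapunov function on convex uncertainty sets.

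## I. Introduction

In a networked and quantized control system (NQCS), several nodes share a channel that carries one finite packet at a time. The two standard scheduling rules are Round-Robin (RR), which serves the nodes cyclically, and Try-Once-Discard (TOD), which serves the node with the largest weighted error [1]. They are usually compared through the maximally allowable transmission interval (MATI). Lower bounds on the MATI are known for nonlinear plants [2], and with quantization [3], delays [4] or reference trajectories [5]. Ren and Xiong [6] treat all these effects together and give Lyapunov functions for RR and TOD combined with zoom and box quantizers.

Sufficient conditions, however, do not show how far apart the protocols really are. The contraction factors in [6, Propositions 2–7] are at least $\sqrt{(l-1)/l}$ for both protocols, where $l$ is the number of nodes. The example in [6] gives nearly equal intervals, $0.0242$ and $0.0256$. This suggests the following question. *For given packet alphabets, what is the largest transmission interval that TOD can support, and can any other arbitration rule do better?*

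The data-rate theorem [7] and its multi-sensor versions [8], [9] do not answer it, because the sensors there do not contend for access. Under TOD, the identity of the winner says something about every node, including the losers. That scheduling decisions carry information is known from remote estimation [10]. The closest exact result that we know is that of Pearson, Hespanha and Liberzon [11] for a single encoder with a free silent symbol. That encoder may use block codes, whereas TOD only compares current errors. For a sensor that only compares its current output with thresholds, Casini, Garulli and Vicino [12] obtain an exact condition for first-order plants and a sufficient one in higher dimensions.

The first contribution of this paper is an upper bound $h^\star$ on the period of every highest-priority-wins protocol for a linear plant. It comes from one inequality for each set of nodes, in the spirit of the cut-set bound [13]. For a single node, the inequality has the form found in [11].

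The second and main contribution is that TOD reaches this bound, although each node uses only its current sample and the past broadcasts. The result covers controllable and observable plants with scalar sensors that hear all packets, known error bounds, and delays of at most one interval. It holds for almost all constant weights, and for unweighted TOD if the plant is decoupled. Transmissions are periodic, with countably many periods excluded, or arbitrarily spaced within given bounds if the spectrum is real. Unlike in [1]–[6], the controller is designed together with the quantizers.

The third contribution is the Lyapunov function behind this result. It integrates, over all scales, the logarithm of the volume of a neighborhood of the uncertainty set. The use of such volumes at several scales, with a slab estimate to control cuts, is borrowed from Liu, Paes Leme and Schneider [14]. We balance the outcomes of a transmission by the Knaster–Kuratowski–Mazurkiewicz lemma [15], as is customary in fair division, and we zoom as in [16].

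Sections II and III contain the notation and the problem. Section IV develops a set-valued model. Section V proves the upper bound and a Lyapunov condition for tracking, and Section VI constructs the Lyapunov function. Sections VII and VIII give examples and conclusions.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The family of nonempty compact convex subsets of $\mathbb R^n$, with the Hausdorff metric, is $\mathcal C$. For a row $v$ and $K\in\mathcal C$, let $\operatorname{wid}(v,K):=\max_{x\in K-K}vx$. Put $\psi(a):=-a\ln a$ with $\psi(0)=0$, and $\ln^+a:=\ln\max\{1,a\}$. For a probability vector $p$, let $p(S):=\sum_{j\in S}p_j$.

Let $A\in\mathbb R^{n\times n}$. For an $A$-invariant subspace $U$, $E(U)$ is the sum of the positive real parts of the eigenvalues of $A|_U$, counted with multiplicity. The unobservable subspace of a family $\mathcal W$ of rows is
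$$\mathcal U(\mathcal W):=\{x:\ vA^rx=0\ \text{ for all } v\in\mathcal W,\ 0\le r<n\}.$$

We use three known facts.

**(F1)** [15] Let $C_o$, $o\in\mathcal O$, be closed subsets of a simplex $\{b\in\mathbb R^{\mathcal O}_{\ge0}:\sum_o b_o=a\}$, where $a>0$. If every point $b$ of the simplex lies in some $C_o$ with $b_o>0$, then the sets $C_o$ have a common point.

**(F2)** If $K\in\mathcal C$ has interior and $v\neq0$, a slab $\{a\le vx\le a+t\}$ contains at most the fraction $nt/\operatorname{wid}(v,K)$ of the volume of $K$. This follows by comparing $K$ with the two cones over its largest section parallel to $\ker v$; see [14, proof of Lemma 2.1].

**(F3)** Let $\varphi(t)=\sum_iP_i(t)e^{\lambda_it}$ be a nonempty sum with distinct $\lambda_i$, nonzero polynomials $P_i$, and $\sum_i(1+\deg P_i)\le n$. If the $\lambda_i$ and $P_i$ are real, then $\varphi$ has at most $n-1$ real zeros, by Rolle's theorem. If no $e^{h(\lambda_i-\lambda_j)}$ with $i\ne j$ is a root of unity, then the number of integers $k$ with $\varphi(kh)=0$ is bounded in terms of $n$ alone, by Schmidt's theorem [17].

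## III. Problem Formulation

### A. Tracking Problem of NQCSs

Consider a plant and a reference system,
$$\dot x_{\rm p}=f(x_{\rm p},u_{\rm c}+u_{\rm f}+e_{\rm f}),\qquad \dot x_{\rm r}=f(x_{\rm r},u_{\rm f}).$$
Here $u_{\rm c}$ is the feedback input, $u_{\rm f}$ is the feedforward input and $e_{\rm f}$ is the feedforward error. The tracking error $\eta:=x_{\rm p}-x_{\rm r}\in\mathbb R^n$ is modeled by
$$\dot\eta=A\eta+Bu_{\rm c}+w,\qquad |w|\le\kappa(|\eta|+|u_{\rm c}|)+d,\tag{1}$$
where $w$ is any measurable signal obeying the bound. This model is valid if $f(x,u)-Ax-Bu$ is $\kappa$-Lipschitz and $d\ge(|B|+\kappa)\sup|e_{\rm f}|$. One may take $d=0$ if both systems receive the same feedforward input.

As in [6], the sensors measure output differences. Node $j\in\mathcal L:=\{1,\dots,l\}$, with $l\ge2$, measures the scalar $y_j=c_j\eta$.

**Assumption 1.** The pair $(A,B)$ is controllable, $\mathcal U(\{c_1,\dots,c_l\})=\{0\}$, and $E(\mathbb R^n)>0$. The number $d\ge0$ and a bound $\rho>0$ on $|\eta(0)|$ are known.

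**Definition 1.** A scheme *achieves tracking* if there are $\kappa,\alpha,C>0$, independent of $\rho$ and $d$, such that every closed-loop solution of (1) with $|\eta(0)|\le\rho$ satisfies
$$|\eta(t)|+|u_{\rm c}(t)|\le C(\rho e^{-\alpha t}+d),\qquad t\ge0.\tag{2}$$

### B. Information Transmission over Quantizer and Network

Transmissions occur at times $0=t_0<t_1<\cdots$. At $t_k$, each node $j$ computes a real priority and a symbol in $\{1,\dots,N_j\}$. The highest priority wins, and ties go to the smallest index. The *outcome* $(j,r)$ consists of the winner and its symbol. It reaches the controller and all nodes after a delay $\tau_k\le t_{k+1}-t_k$, in time for the next transmission. Empty packets, $N_j=1$, are allowed. The set of outcomes is $\mathcal O$, and $M:=|\mathcal O|=\sum_jN_j$.

The *public history* consists of the transmission times so far and the outcomes received. In an *arbitration scheme*, $u_{\rm c}$ is determined by the public history. Each node's priority and symbol are Borel functions of that history and of the node's own output on $[0,t_k]$. The schedule is *public* if the winner depends on the public history alone, as it does for RR.

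**Definition 2.** A *TOD scheme* is an arbitration scheme in which node $j$ has priority $|e_j|$, where $e_j:=\hat y_j-y_j(t_k)$. Its symbol identifies the interval containing $y_j(t_k)$ in a partition of $\mathbb R$ into at most $N_j$ intervals. The value $\hat y_j$ and the partition depend only on the public history.

Replacing each $c_j$ by $a_jc_j$, with $a_j>0$, gives TOD with constant weights $a_j$.

**Assumption 2.** There are constants $h\ge h_{\min}>0$ with $h_{\min}\le t_{k+1}-t_k\le h$. Moreover, either

(a) all eigenvalues of $A$ are real, or

(b) $t_k=kh$, and $e^{h(\lambda-\lambda')}$ is not a root of unity for any distinct eigenvalues $\lambda,\lambda'$ of $A$.

Condition (b) excludes only countably many periods.

*Remark 1.* As in [1]–[6], arbitration is ideal and its implementation cost is not counted. Only sensors contend for access. An actuator that hears the packets can compute $u_{\rm c}$ itself. □

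For $S\subseteq\mathcal L$, the instability that no node outside $S$ can see is
$$H(S):=E\big(\mathcal U(\{c_j:j\notin S\})\big).$$
For a probability vector $p$ on $\mathcal L$, define
$$F^0_p(S):=\sum_{j\in S}p_j\ln N_j,\qquad F_p(S):=F^0_p(S)+\sum_{j\in S}\psi(p_j)+\psi(1-p(S)).$$
If node $j$ wins with frequency $p_j$, then $F_p^0(S)$ is the payload rate of $S$. The remaining terms are the entropy of the winner's identity when all nodes outside $S$ are merged. The critical interval will be
$$h^\star:=\max_p\ \min_{S:\,H(S)>0}\ \frac{F_p(S)}{H(S)}.\tag{3}$$
This is the maximum of a concave function over a simplex, and it does not depend on the weights. Let $h_{\rm pub}$ be defined by (3) with $F^0_p$ in place of $F_p$. Let $h_{\rm rr}$ be the corresponding inner minimum at the uniform vector $p$.

TOD compares outputs with one another, so it can lose information when outputs duplicate each other. The last assumption rules out harmful duplication.

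**Assumption 3.** For every nonempty $T\subseteq\mathcal L$ and every choice of rows $\tilde c_j\in\{c_j\}\cup\{c_j\pm c_i:i\in T\}$, $j\notin T$,
$$E\big(\mathcal U(\{\tilde c_j:j\notin T\})\big)\le H(T).$$

The plant is called *decoupled* if $A=\operatorname{diag}\{A_1,\dots,A_l\}$ and $c_j$ acts only on the $j$th block.

**Proposition 1.** Under Assumption 1, Assumption 3 holds for every decoupled plant. For an arbitrary plant, it holds for the weighted rows $a_jc_j$ for almost every $a\in\mathbb R^l_{>0}$.

*Proof.* Suppose the plant is decoupled, and let $U:=\mathcal U(\{\tilde c_j\})$. The projection onto the blocks indexed by $T$ commutes with $A$. If it annihilates $x\in U$, then the outputs in $T$ vanish along $e^{At}x$. The other outputs then vanish too, so $x=0$. Hence the spectrum of $A|_U$ is contained, with multiplicity, in that of these blocks. This gives $E(U)\le H(T)$.

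For an arbitrary plant, fix $T$ and one of the finitely many choices of rows. After division by $a_j$, each modified row is $c_j+\omega_jc_{i(j)}$, where $\omega_j=\pm a_{i(j)}/a_j$ and $i(j)\in T$. The multiplicity of an eigenvalue $\lambda$ on $\mathcal U(\{\tilde c_j\})$ is the nullity of the observability matrix on the generalized eigenspace of $\lambda$. The minors of this matrix are polynomials in $\omega$. Thus, for almost every $\omega$, the nullity is at most its value at $\omega=0$. Summing over the unstable eigenvalues gives the required inequality. For fixed $(a_i)_{i\in T}$, each map $a_j\mapsto\omega_j$ is a diffeomorphism onto a half-line. The exceptional weights therefore form a null set. ∎

## IV. Development of System Model

We now describe a family of TOD schemes whose uncertainty sets stay convex. All parties run the nominal model $\dot{\bar\eta}=A\bar\eta+Bu_{\rm c}$ and share a quantization parameter $\mu>0$. While $\mu$ is constant, the normalized deviation $\xi:=(\eta-\bar\eta)/\mu$ satisfies
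$$\dot\xi=A\xi+w/\mu.\tag{4}$$

Group the transmissions into *blocks* of length $m$. Measured from the start of a block, their times are $0=\theta_0<\dots<\theta_{m-1}$, and the next block starts at $\theta_m$. Let $x$ be the value of $\xi$ at the start, and suppose that $x$ is known to lie in $K\in\mathcal C$. There is $w_0>0$, depending on $m$, such that $|w|\le w_0\mu$ implies
$$|\xi(\theta)-e^{A\theta}x|\le1,\qquad |c_j(\xi(\theta)-e^{A\theta}x)|\le1\tag{5}$$
for all $j$ and all $\theta\in[0,\theta_m]$.

Signs $\sigma_j\in\{-1,1\}$ are fixed for the block. At its $k$th transmission, put
$$g_j:=\sigma_jc_je^{A\theta_k},\qquad z_j:=\sigma_j\frac{y_j-c_j\bar\eta}{\mu},\qquad Q:=1+\max_{j,\ x'\in K}|g_jx'|.$$
Under (5), $|z_j-g_jx|\le1$ and $|z_j|\le Q$.

The design parameter of this transmission is a point $b$ of the simplex
$$\Delta:=\Big\{b\in\mathbb R_{\ge0}^{\mathcal O}:\ \sum_ob_o=M(M+3)Q\Big\}.$$
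Put $\beta_j:=\max_rb_{j,r}$ and
$$\hat y_j:=c_j\bar\eta-\sigma_j\mu(\beta_j+Q).\tag{6}$$
Then $|e_j|=\mu(z_j+\beta_j+Q)$, so TOD selects a node maximizing $z_j+\beta_j$. Node $j$ uses as its symbol the least $r$ maximizing $rz_j+b_{j,r}$. This index is monotone in $z_j$, so it defines an interval quantizer.

For a compact convex $K'\subseteq K$ and an outcome $o=(j,r)$, define the *cell* $K'[o,b]$. It consists of all $x\in K'$ for which some $z\in\mathbb R^l$ satisfies, for all $i$ and $r'$,
$$|z_i-g_ix|\le1,\qquad z_j+\beta_j\ge z_i+\beta_i,\qquad rz_j+b_{j,r}\ge r'z_j+b_{j,r'}.\tag{7}$$
Cells are compact and convex, and may be empty. If $o_k$ is the observed outcome, the uncertainty evolves by
$$K_0=K,\qquad K_{k+1}=K_k[o_k,b],\qquad K^+=e^{A\theta_m}K_m+\mathbb B.\tag{8}$$
Under (5), every $K_k$ contains $x$, and $K^+$ contains $\xi(\theta_m)$.

A *block policy* chooses the signs from $K$. It chooses each $b$ from $K$, the transmission times so far and the earlier outcomes.

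*Remark 2.* The values (6) are deliberately biased. The bias fixes the sign of every error and determines where the comparisons between nodes cut the uncertainty set. □

## V. Stability Analysis

We begin with the limit that applies to all arbitration schemes.

**Theorem 1.** Let Assumption 1 hold, let $t_k=kh$ and $w\equiv0$, and fix the delays. If an arbitration scheme keeps $\eta$ bounded for each $\eta(0)\in\rho\mathbb B$, then $h\le h^\star$. For a public schedule $h\le h_{\rm pub}$, and for RR $h\le h_{\rm rr}$. Moreover, $h_{\rm rr}\le h_{\rm pub}<h^\star$.

*Proof.* For some $R$, the initial states in $\rho\mathbb B$ with $\sup_k|\eta(t_k)|\le R$ form a Borel set of volume $v_0>0$. Classify them by the frequencies with which the nodes win the first $m$ transmissions. Some class $\Omega$, with frequency vector $p=p^{(m)}$, has volume at least $v_0(m+1)^{-l}$.

Fix $S$ with $H(S)>0$. Let $U$ be the part of $\mathcal U(\{c_j:j\notin S\})$ belonging to the eigenvalues with positive real part. Consider two initial states in the same coset of $U$ that have produced the same outcomes so far. They have produced the same input, so every node outside $S$ has seen the same output. These nodes therefore offer the same priorities and symbols. If a node outside $S$ wins in both cases, the two outcomes coincide.

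On a fixed coset, we may thus replace all outcomes won outside $S$ by a single letter without losing information. The number of histories that $\Omega$ produces on the coset is at most
$$\frac{m!}{(m-mp(S))!\ \prod_{j\in S}(mp_j)!}\ \prod_{j\in S}N_j^{mp_j}\ \le\ e^{mF_p(S)}.$$

For a fixed history, $\eta(t_m)$ equals $e^{Amh}\eta(0)$ plus a constant and lies in $R\mathbb B$. Since $\det(e^{Amh}|_U)=e^{mhH(S)}$, the corresponding initial states occupy volume $O(e^{-mhH(S)})$ in the coset. Fubini's theorem gives
$$v_0(m+1)^{-l}\le C'e^{m(F_p(S)-hH(S))},$$
with $C'$ independent of $m$. The vector $p^{(m)}$ does not depend on $S$. Any limit point $p$ of these vectors therefore satisfies $hH(S)\le F_p(S)$ for all $S$. Hence $h\le h^\star$.

For a public schedule, the history on a coset is determined by the strings of symbols sent by the nodes of $S$. The count improves to $e^{mF^0_p(S)}$. For RR, the limit $p$ is also uniform.

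Finally, let $p$ attain $h_{\rm pub}$, and put $p'_j=(1-\varepsilon)p_j+\varepsilon/l$. Then $F^0_{p'}(S)\ge F_p^0(S)-O(\varepsilon)$. For nonempty $S$, the entropy terms of $F_{p'}(S)$ are at least $\psi(\varepsilon/l)$, because every $p'_j$ lies in $[\varepsilon/l,1-\varepsilon/l]$. For small $\varepsilon$ this gain exceeds the loss, so $h^\star>h_{\rm pub}$. ∎

Sufficiency rests on a Lyapunov condition for (8), which will be verified in Section VI.

**Assumption 4.** There exist a block length $m$, a block policy, a function $\Phi:\mathcal C\to\mathbb R_{\ge0}$ and a constant $\Phi_0$ such that $\operatorname{diam}K$ is bounded on $\{\Phi\le\Phi_0\}$ and
$$\Phi(K^+)\le\max\{\Phi(K)-1,\ \Phi_0\}\tag{9}$$
for all $K\in\mathcal C$, all admissible times and all outcomes with nonempty cells.

**Theorem 2.** Under Assumptions 1, 2 and 4, a TOD scheme achieves tracking for all admissible delays. The errors $e_j(t_k)$ also obey a bound of the form (2).

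*Proof.* Choose $R>0$ such that $\Phi(K)\le\Phi_0$ implies $\operatorname{diam}K\le R/2$. An *epoch* consists of $J:=\lceil\Phi(R\mathbb B)\rceil+1$ blocks, started from $K=R\mathbb B$. By (9), its final set has diameter at most $R/2$. By (8), all sets occurring in it lie in a fixed ball $R_1\mathbb B$.

Start with $\bar\eta(0)=0$. In epoch $i\ge0$, use
$$\mu_i:=2^{-i}\rho/R+2d/w_0.$$
Bring $\bar\eta$ to zero within time $h_{\min}$ by the minimum-energy input, and then set $u_{\rm c}=0$. At the end of the epoch all its packets have arrived. Choose a point $\hat\xi$ of the final set and reset $\bar\eta$ to $\mu_i\hat\xi$.

We claim that $|\xi|\le R$ and $|\bar\eta|\le2R_1\mu_i$ at the start of epoch $i$. This is true for $i=0$. Assume it for $i$. As long as $|w|\le w_0\mu_i$ during the epoch, (4) and the choice of input give
$$|\eta|+|u_{\rm c}|\le R_2\mu_i,$$
where $R_2$ is independent of $i,\rho,d$ and $\kappa$.

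Take $\kappa:=w_0/(6R_2)$. The bound $|u_{\rm c}|\le R_2\mu_i$ holds throughout the epoch. As long as $|\eta|\le2R_2\mu_i$, (1) therefore gives
$$|w|\le w_0\mu_i/2+d\le w_0\mu_i,$$
and hence $|\eta|\le R_2\mu_i$. By continuity of $\eta$, these bounds persist to the end of the epoch.

Thus (5) holds, and the final set contains $\xi$. After the reset, $|\eta-\bar\eta|\le R\mu_i/2$ and $|\bar\eta|\le R_1\mu_i$. Since $\mu_i\le2\mu_{i+1}$, the claim follows for $i+1$.

Each epoch lasts at most $Jmh$, so (2) holds with $\alpha=\ln2/(Jmh)$. The numbers $Q$ are uniformly bounded, so $|e_j|=O(\mu_i)$. ∎

In [6], $\hat y_j$ is held between arrivals. For independent outputs, the same convention can be imposed here.

**Corollary 1.** In Theorem 2, suppose also that $t_k=kh$, that $\tau_k\le h_{\rm mad}<h$, and that $c_1,\dots,c_l$ are linearly independent. Then the scheme can be chosen so that $\hat y_j(0)=0$ and $\hat y_j$ changes only when a packet of node $j$ arrives, when it becomes the quantized value of $y_j$.

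*Proof.* The input enters (4) only through $w$. We may therefore satisfy (6) by moving $\bar\eta$ instead of $\hat y$. During $[t_{k-1}+h_{\rm mad},t_k]$, steer $\bar\eta$ with minimum energy to the least-norm solution of (6). As the quantized value, take a point of the received interval with $|z_j|\le Q$. Each update then moves $\hat y_j$ by $O(\mu_i)$.

To remove stale values, begin each epoch with $l+1$ extra transmissions whose quantizers are identically zero. The first needs no steering. For the one numbered $j+1$, arrange that $c_{j'}\bar\eta=\hat y_{j'}$ for $j'\ne j$, and that $c_j\bar\eta-\hat y_j$ is a sufficiently large fixed multiple of $\mu_i$. Node $j$ then wins, and $\hat y_j$ becomes zero.

After these transmissions, $\xi$ lies in a fixed ball $R'\mathbb B$. Start the blocks from this ball, with $J:=\lceil\Phi(R'\mathbb B)\rceil+1$. After the last arrival, steer $\bar\eta$ to zero.

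The held values at the end of epoch $i$ are $O(\mu_i)$, with a constant independent of earlier epochs. Hence all signals in epoch $i$ are $O(\mu_i)$, and the proof of Theorem 2 applies with a larger $R_2$. ∎

## VI. On the Existence of Lyapunov Functions

In Subsections A–C, Assumptions 1–3 hold and $h<h^\star$. Perturbing a maximizer in (3), we obtain a strictly positive probability vector $p$ and $\delta>0$ with
$$F_p(S)\ge hH(S)+\delta\qquad\text{for all nonempty }S.\tag{10}$$
Sets with $H(S)=0$ are covered because $F_p(S)>0$ when $p$ is positive and $l\ge2$.

For $K\in\mathcal C$ and $s\ge1$, define
$$V_s(K):=\frac{\operatorname{vol}(K+s\mathbb B)}{\operatorname{vol}(s\mathbb B)},\qquad \Phi(K):=\int_1^\infty\ln V_s(K)\,\frac{ds}s.\tag{11}$$
Let $D=\operatorname{diam}K$. Placing balls along a diameter, and enclosing $K$ in a ball, gives
$$\max\{1,D/(2s)\}\le V_s(K)\le(1+D/s)^n.$$
Hence
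$$0\le\ln V_s(K)\le nD/s,\qquad \tfrac12\big(\ln^+(D/2)\big)^2\le\Phi(K)\le nD.\tag{12}$$

We will show that, at most scales $s$, a block removes more from $\ln V_s$ than the plant adds.

### A. Scales and Signs

Let $\mathcal V$ be the list of the $l^2$ rows $c_j$ and $c_i\pm c_j$, $i<j$. By finite dimensionality, there is $C_0$ such that
$$\operatorname{dist}(x,\mathcal U(\mathcal W))\le C_0\max_{v\in\mathcal W,\ r<n}|vA^rx|\tag{13}$$
for all $x$ and all nonempty $\mathcal W\subseteq\mathcal V$.

Fix the initial set $K$ of a block. Define a seminorm on rows, and a measure of the size of $K$, by
$$\|v\|_K:=\max_{0\le r<n}\operatorname{wid}(vA^r,K),\qquad W:=\max_j\|c_j\|_K.$$
Observability and (13) give $\operatorname{diam}K\le C_0W$.

The signs are chosen as follows. Put $D_{ij}:=\min_\pm\|c_i\pm c_j\|_K$ and $\sigma_1=1$. For $j\ge2$, take $i<j$ minimizing $D_{ij}$, and choose $\sigma_j$ so that
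$$\|\sigma_ic_i+\sigma_jc_j\|_K=D_{ij}.\tag{14}$$
Each node is thus oriented against the earlier node that it most resembles.

Let $\Lambda\ge2$ be a constant, to be fixed later. A scale $s$ with $1\le s\le W$ is *clear* if no $v\in\mathcal V$ has $\|v\|_K\in[s/\Lambda,\Lambda s]$. Let $\mathcal G$ be the set of clear scales. The other scales in $[1,W]$ have $ds/s$-measure at most $2l^2\ln\Lambda$.

At a clear scale, each $v\in\pm\mathcal V$ is either *narrow*, meaning $\|v\|_K<s/\Lambda$, or *wide*, meaning $\|v\|_K>\Lambda s$. A row of $\pm\mathcal V$ that is a sum of two narrow rows is narrow. A node $j$ is called narrow or wide according to its row $c_j$.

Put distinct nodes $i,j$ in the same *group* if $\sigma_ic_i-\sigma_jc_j$ is narrow. This partitions $\mathcal L$, and the narrow nodes, if any, form one group. Define
$$U_s:=\mathcal U(\{v\in\mathcal V:v\text{ narrow}\}),\qquad I(s):=\sum_{\text{groups }P}\psi(p(P))+\sum_{j\text{ wide}}p_j\ln N_j.$$
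Here $U_s$ contains the directions in which $K$ is long at scale $s$. The number $I(s)$ will be the information gained per transmission at that scale.

**Proposition 2.** For every $s\in\mathcal G$, $I(s)\ge hE(U_s)+\delta$.

*Proof.* Put wide nodes $i,j$ in the same *class* if $D_{ij}<s/\Lambda$. This is an equivalence relation, and each class is a union of groups. There is at least one class, because $s\le W$.

A class with at least two members contains at least two groups. Indeed, let $i<j$ be its two smallest members. Then $i$ is the unique earlier node minimizing $D_{ij}$, so $\sigma_ic_i+\sigma_jc_j$ is narrow by (14). If $\sigma_ic_i-\sigma_jc_j$ were narrow too, then $c_i$ would be narrow.

In each class, select a group of least $p$-mass and one node of that group. Let $T$ be the set of selected nodes. We transform the distribution of group masses without increasing its entropy.

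First merge all unselected groups into one remainder. If a selected group has more than one member, its class contains an unselected group that is at least as heavy. The remainder is then at least as heavy as the selected group. Move the mass of that group, except for the mass of its selected node, to the remainder. By concavity of $\psi$, the entropy does not increase. The remainder only grows, so this can be done for every selected group.

The final distribution is $((p_j)_{j\in T},1-p(T))$. All nodes of $T$ are wide, so $I(s)\ge F_p(T)$.

For each $j\notin T$, either $c_j$ is narrow or one of $c_j\pm c_i$ is narrow for some $i\in T$. Assumption 3 therefore gives $E(U_s)\le H(T)$. Now apply (10). ∎

### B. Contraction at Transmissions

The next proposition converts a bound on the average outcome into a bound on every outcome.

**Proposition 3.** Fix a transmission and a nonempty compact convex $K'\subseteq K$. Let $\Psi$ be continuous and nondecreasing under inclusion on the nonempty compact convex subsets of $K'$. Suppose that $\min_o\Psi(K'[o,b])<a$ for every $b\in\Delta$ whose cells are all nonempty. Then there is $b\in\Delta$ such that every nonempty cell satisfies $\Psi(K'[o,b])<a$.

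*Proof.* Let $C_o$ be the set of $b\in\Delta$ for which $K'[o,b]$ is nonempty and $\Psi(K'[o,b])\ge a$.

This set is closed. If $b^{(i)}\to b$ with $b^{(i)}\in C_o$, a subsequence of the cells converges by Blaschke's selection theorem. The conditions (7) are closed, so the limit lies in $K'[o,b]$. Continuity and monotonicity give $b\in C_o$.

Next, $b_o=0$ forces the cell of $o=(j,r)$ to be empty. Otherwise, the last inequality of (7) gives $\beta_j\le MQ$, and the middle one gives $\beta_i\le(M+2)Q$ for all $i$. The coordinates of $b$ then sum to at most $M(M+2)Q$, contrary to $b\in\Delta$.

If the conclusion failed, every $b$ would thus lie in some $C_o$ with $b_o>0$. By (F1), the sets $C_o$ would have a common point. This contradicts the hypothesis. ∎

By (F3) and Assumption 2, there is an integer $Z$, depending only on $n$, such that a nonzero function $\theta\mapsto ve^{A\theta}x$ vanishes at no more than $Z$ transmission times of any block. For a block length $m$, put
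$$\Gamma:=\max_{j,\ 0\le\theta\le mh}\max\{|e^{A\theta}|,|c_je^{A\theta}|\}\ge1.$$

**Proposition 4.** Let $m>l^2Z$. For every sufficiently large $\Lambda$, independently of $K$, there is a block policy with signs (14) that guarantees
$$\int_{\mathcal G}\ln\frac{V_s(K_m)}{V_s(K)}\,\frac{ds}s\le m+\int_{\mathcal G}\big[\ln2-(m-l^2Z)I(s)\big]\frac{ds}s.\tag{15}$$

*Proof.* **Step 1: wide rows are wide at most transmission times.** The function $\varphi(\theta)=ve^{A\theta}x$ solves the scalar differential equation given by the characteristic polynomial of $A$. Its initial data are $(vA^rx)_{r<n}$. Consider all real solutions whose initial data have maximum norm one. The $(Z+1)$st smallest of $|\varphi(\theta_0)|,\dots,|\varphi(\theta_{m-1})|$ is positive by (F3). It is continuous in the data and the times, which range over a compact set. Hence it is at least some $\gamma=\gamma(m)>0$.

Call the index $k$ *good* if
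$$\operatorname{wid}(ve^{A\theta_k},K)\ge\gamma\|v\|_K\qquad\text{for all }v\in\mathcal V.$$
For each $v$, apply the preceding bound to a point $x\in K-K$ attaining $\|v\|_K$. It follows that at most $l^2Z$ indices are not good. Whether $k$ is good is known at time $\theta_k$.

**Step 2: a potential within the block.** Let $\nu_s$ be the uniform probability measure on $K+s\mathbb B$. Put $\epsilon_k:=(2lM)^{-k}$ and
$$\Psi_k(K'):=\int_{\mathcal G}\ln\big(\nu_s(K'+s\mathbb B)+\epsilon_k\big)\frac{ds}s.$$
These functionals are continuous and nondecreasing on the compact convex subsets of $K$. We require
$$\Lambda\ge\frac{8n\Gamma(l^2+M)}{\gamma\epsilon_m}.\tag{16}$$

**Step 3: the enlarged cells overlap little.** Fix a good $k$, a point $b$ for which all cells of $K_k$ are nonempty, and $s\in\mathcal G$. Write $Y_o:=K_k[o,b]+s\mathbb B$. For $x\in Y_o$, some $z$ satisfies the last two conditions of (7) and
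$$|z_i-g_ix|\le1+\Gamma s\le2\Gamma s\qquad\text{for all }i.$$

Consequently, a point of $Y_{(i,r)}\cap Y_{(j,r')}$ with $i\neq j$ satisfies
$$|(g_i-g_j)x+\beta_i-\beta_j|\le4\Gamma s.\tag{17}$$
Likewise, a point of $Y_{(j,r)}\cap Y_{(j,r')}$ with $r\ne r'$ satisfies
$$|g_jx-q|\le2\Gamma s\tag{18}$$
for one of the at most $N_j-1$ breakpoints $q$ of $z\mapsto\max_r(rz+b_{j,r})$.

Let $X$ be the union of the slabs (17) for nodes in different groups and the slabs (18) for wide nodes. There are at most $l^2+M$ of them. Since $k$ is good, each row defining one of them has width at least $\gamma\Lambda s$ on $K$. By (F2) and (16),
$$\nu_s(X)\le\epsilon_m\le\epsilon_{k+1}.$$

**Step 4: the average outcome.** For a group $P$, let $Y^P$ be the union of the sets $Y_{(j,r)}\setminus X$ with $j\in P$. Put
$$a_P:=\nu_s(Y^P)+2M\epsilon_{k+1},\qquad u_o:=\nu_s(Y_o)+\epsilon_{k+1}.$$
The sets $Y^P$ are disjoint subsets of $K_k+s\mathbb B$, and there are at most $l$ groups. Hence
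$$\sum_Pa_P\le\nu_s(K_k+s\mathbb B)+\epsilon_k.$$

For every $j\in P$, we have $u_{(j,r)}\le a_P$. If $j$ is wide, its sets $Y_{(j,r)}\setminus X$ are disjoint, so in fact $\sum_ru_{(j,r)}\le a_P$. Two applications of Jensen's inequality give
$$\begin{aligned}
\sum_{j,r}\frac{p_j}{N_j}\ln u_{(j,r)}
&\le\sum_Pp(P)\ln a_P-\sum_{j\text{ wide}}p_j\ln N_j\\
&\le\ln\big(\nu_s(K_k+s\mathbb B)+\epsilon_k\big)-I(s).
\end{aligned}$$
The weights $p_j/N_j$ sum to one and do not depend on $s$. Integrating over $\mathcal G$, we obtain
$$\min_o\Psi_{k+1}(K_k[o,b])\le\Psi_k(K_k)-\int_{\mathcal G}I(s)\frac{ds}s.$$

**Step 5: every outcome.** By Proposition 3, at a good index we can choose $b$ so that every outcome with a nonempty cell satisfies
$$\Psi_{k+1}(K_{k+1})\le\Psi_k(K_k)-\int_{\mathcal G}I(s)\frac{ds}s+1.$$
At any other index, choose $b$ arbitrarily. Monotonicity then gives $\Psi_{k+1}(K_{k+1})\le\Psi_k(K_k)$.

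Sum these inequalities over $k$. The integrand of $\Psi_0(K)$ is $\ln2$, and that of $\Psi_m(K_m)$ is at least $\ln(V_s(K_m)/V_s(K))$. This proves (15). ∎

### C. Expansion between Blocks

**Proposition 5.** Let $\Lambda\ge C_0\Gamma$. There is $C_1$, independent of $m,\Lambda$ and $K$, such that
$$\ln\frac{V_s(K^+)}{V_s(K_m)}\le mhE(U)+C_1\ln(m+1).\tag{19}$$
Here one may take $U=U_s$ for $s\in\mathcal G$, and $U=\mathbb R^n$ for every $s\ge1$.

*Proof.* Take a maximal set of points of $K_m$ with mutual distances greater than $2s$. The balls of radius $s$ about them are disjoint, so there are at most $V_s(K_m)$ such points.

Every point of $K_m$ differs from one of them by some $\zeta\in K-K$ with $|\zeta|\le2s$. For either choice of $U$, (13) gives
$$\operatorname{dist}(\zeta,U)\le C_0s/\Lambda\le s/\Gamma.$$
Splitting $\zeta$ orthogonally, we find that
$$e^{A\theta_m}\zeta\in2s\,e^{A\theta_m}(U\cap\mathbb B)+s\mathbb B.$$
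Since $s\ge1$, the set $K^++s\mathbb B$ is covered by at most $V_s(K_m)$ translates of
$$s\big[2e^{A\theta_m}(U\cap\mathbb B)+3\mathbb B\big].$$

The set in brackets has volume at most $10^n\prod_i\max\{1,\varsigma_i\}$, where the $\varsigma_i$ are the singular values of $e^{A\theta_m}|_U$. This product is the largest norm of an exterior power of $e^{A\theta_m}|_U$. Each exterior power is a matrix exponential whose generator has eigenvalues with real parts at most $E(U)$. The product is therefore at most a polynomial in $\theta_m$ times $e^{\theta_mE(U)}$. Only finitely many subspaces $U$ occur, and $\theta_m\le mh$. Thus (19) follows. ∎

### D. The Exact Transmission Limit

**Theorem 3.** Let Assumptions 1–3 hold, and let $h<h^\star$. Then the function (11) satisfies Assumption 4. Consequently, a TOD scheme achieves tracking for all delays $\tau_k\le t_{k+1}-t_k$.

*Proof.* First choose $m>l^2Z$ so large that
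$$\ln2+l^2ZhE(\mathbb R^n)+C_1\ln(m+1)-(m-l^2Z)\delta\le-1.$$
Then choose $\Lambda\ge2$ as required by Propositions 4 and 5, and use the policy of Proposition 4. We split the integral for $\Phi(K^+)-\Phi(K)$ into three parts.

*Clear scales.* By Propositions 2, 4 and 5 and the choice of $m$, their contribution is at most
$$m-\int_{\mathcal G}\frac{ds}s\le m-\ln^+W+2l^2\ln\Lambda.$$

*Other scales in $[1,W]$.* Their measure is at most $2l^2\ln\Lambda$. Since $K_m\subseteq K$, (19) with $U=\mathbb R^n$ bounds the integrand from above by a constant.

*Scales above $\max\{1,W\}$.* We have $\operatorname{diam}K^+\le\Gamma C_0W+2$. By (12), these scales contribute at most $n(\Gamma C_0+2)$.

Altogether,
$$\Phi(K^+)\le\Phi(K)-\ln^+W+C_2,$$
with $C_2$ independent of $K$, the times and the outcomes. If $\ln^+W\ge C_2+1$, then $\Phi$ decreases by at least one. Otherwise, (12) gives
$$\Phi(K^+)\le\Phi_0:=n(\Gamma C_0e^{C_2+1}+2).$$
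This proves (9). By (12), the diameter is bounded on $\{\Phi\le\Phi_0\}$. Theorem 2 now applies. ∎

Theorems 1 and 3 and Proposition 1 together answer the question of the introduction.

**Corollary 2.** Let Assumption 1 hold. For almost every choice of constant weights, and for every choice if the plant is decoupled, the supremum of the periods at which a TOD scheme achieves tracking is $h^\star$. No arbitration scheme has a larger supremum, and public schedules have a strictly smaller one. If $A$ has real spectrum, $h^\star$ is also the supremum of the admissible upper bounds on time-varying intervals that are bounded away from zero.

*Remark 3.* The delay may be as long as the interval without reducing $h^\star$. This is consistent with the tradeoff between the two quantities in [4], [6], which concerns a prescribed controller. Theorem 3 is an existence result. Its constants depend on $h$, and we make no claim about transients or computational cost. □

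*Remark 4.* Assumption 3 cannot simply be dropped. Let $\dot\eta=\lambda\eta+u_{\rm c}$ with $\lambda>0$, and take three sensors $y_j=\eta$ with $N_j=N$. Then $h^\star=\ln(3N)/\lambda$. Under unweighted TOD, only the first node with the largest $\hat y_j$ and the first with the smallest can win. There are thus at most $(2N)^m$ histories of length $m$, and the volume argument of Theorem 1 gives $h\le\ln(2N)/\lambda$. Any three distinct weights satisfy Assumption 3 and restore the limit $h^\star$. □

## VII. Illustrative Examples

Consider $l$ identical decoupled plants, each with instability rate $E=\lambda$ and an $N$-level quantizer. Then $H(S)=|S|\lambda$. Jensen's inequality gives $F_p(\mathcal L)\le\ln(lN)$, while the uniform vector gives $F_p(S)\ge(|S|/l)\ln(lN)$. Hence
$$h^\star=\frac{\ln(lN)}{l\lambda},\qquad h_{\rm pub}=h_{\rm rr}=\frac{\ln N}{l\lambda}.$$
With one-bit packets, the limit of unweighted TOD is at least $1+\log_2l$ times that of RR. With empty packets, TOD still achieves tracking, while RR fails for every period.

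As an instance, take $l$ copies of the manipulator in [6],
$$\ddot q=-4.905\cos q+2u,$$
each with one position sensor. The linearization at the upright position $q=\pi/2$ has eigenvalues $\pm\lambda$, where $\lambda\approx2.215$. Its limits are as follows.

| $l$ | $N$ | Upper bound for RR | Exact limit for TOD |
|---|---|---|---|
| 3 | 1 | 0 | 0.165 |
| 3 | 2 | 0.104 | 0.270 |
| 3 | 16 | 0.417 | 0.583 |
| 8 | 1 | 0 | 0.117 |
| 8 | 2 | 0.039 | 0.156 |
| 8 | 16 | 0.156 | 0.274 |

While the plant and reference angles stay within a small $\vartheta$ of $\pi/2$, the nonlinear error dynamics satisfy (1) with $\kappa=4.905(1-\cos\vartheta)$. For any $h<h^\star$, (2) keeps the plant in this region if the reference stays sufficiently close to upright and $\rho$ and $d$ are small. Theorem 3 therefore also gives local tracking for the nonlinear manipulators.

For unequal plants, counting the $M$ outcomes does not determine the limit. Take two decoupled plants with rates $\lambda_1\ge\lambda_2>0$ and $N_1=N_2=2$. The equality $F_p(\mathcal L)=\ln4$ forces $p=(1/2,1/2)$, and then $F_p(\{1\})=\frac32\ln2$. Thus $h^\star$ equals the counting bound $\ln4/(\lambda_1+\lambda_2)$ exactly when $\lambda_1\le3\lambda_2$. As $\lambda_2\to0$, it tends to $\ln3/\lambda_1$: the first node can then use its two symbols and the option of losing.

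## VIII. Conclusions

For linear tracking-error dynamics with scalar sensors on a broadcast network, (3) is the limiting transmission period of priority arbitration. Under the stated assumptions, TOD with interval quantizers reaches it for almost all constant weights, and without weights for decoupled plants. RR and all other public schedules fall strictly short.

The construction uses biased errors and tolerates only small nonlinearities. The exact limit remains open when each $\hat y_j$ must be a consistent estimate of $y_j$, and for nonlinear plants along general reference trajectories.
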